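\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\abs}[1]{\lvert #1 \rvert}
\newcommand{\inner}[2]{\langle #1,#2 \rangle}
\newcommand{\Gb}{\overline{\mathcal{G}}}
\newcommand{\Lb}{\overline{\mathcal{L}}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{restated}{Theorem \ref{thm:main}}

\title{Optimal Gaussian Coresets by Rounding Local Moments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
An $\eps$-coreset of a finite set $P\subset\R^d$ is a subset $Q$ whose Gaussian kernel density estimate
\[
\Gb_Q(x)=\frac{1}{\abs{Q}}\sum_{q\in Q}e^{-\norm{x-q}^2}
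\]
is within $\eps$ of that of $P$ at every $x\in\R^d$.
Tai proved that, for constant $d$, an $\eps$-coreset of the optimal size $O(1/\eps)$ can be found in polynomial time.
We prove this theorem from scratch in about a page.
The proof uses the power series of the exponential function and the Beck--Fiala rounding argument, which we include.
It needs no probability, no net of queries and no repeated halving, and the algorithm is deterministic.
A short additional argument gives the same bound for the Laplace kernel.
\end{abstract}

\section{Introduction}

A kernel density estimate (KDE) turns a finite sample into a smooth function by placing a bump at each point and averaging.
With Gaussian bumps, a set $P\subset\R^d$ of $n$ points gives the function $\Gb_P(x)=\frac1n\sum_{p\in P}e^{-\norm{x-p}^2}$.
Storing $\Gb_P$, or evaluating it directly at a \emph{query} $x$, has a cost proportional to $n$.
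This motivates the following question.
\begin{flushleft}
\emph{How many points of $P$ must be kept in a subset $Q$ to ensure that
\[
\sup_{x\in\R^d}\abs{\Gb_P(x)-\Gb_Q(x)}<\eps\,?
\]}
\end{flushleft}
Such a subset is an \emph{$\eps$-coreset}.
Its points all have the same weight, and neither the points nor the queries are confined to a bounded region.

\subsection{Known results}

Table \ref{tbl:compare} lists the bounds closest to ours.

\begin{table}[ht]
\centering\small
\begin{tabular}{|r|c|c|l|}
\hline
Paper & Coreset size & $d$ & Main tool\\
\hline
Lopez-Paz et al.~\cite{LMST} & $O(1/\eps^2)$ & any & random sampling\\
Phillips and Tai \cite{PT18} & $O(\frac1\eps\log^d\frac1\eps)$ & constant & discrepancy of boxes\\
Phillips and Tai \cite{PT20} & $O(\frac{1}{\eps}\sqrt{d\log(1/\eps)})$ & any & Banaszczyk's Theorem\\
Tai \cite{Tai} & $O(1/\eps)$ & constant & Banaszczyk's Theorem\\
\hline
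Phillips \cite{Phi} & $\Omega(1/\eps)$ & any & far-apart points\\
\hline
\textbf{This paper} & $O(1/\eps)$ & constant & linear algebra\\
\hline
\end{tabular}
\caption{Sizes of $\eps$-coresets for the Gaussian kernel.}\label{tbl:compare}
\end{table}

The earlier upper bounds in the table that beat sampling all use \emph{halving}.
One finds a balanced $\pm1$ coloring whose signed kernel sum is uniformly small, discards one color class, and repeats.
Phillips and Tai \cite{PT20} obtained such a coloring from Banaszczyk's vector balancing theorem \cite{Ban}, which the Gram--Schmidt walk \cite{BDGL} makes algorithmic.
A union bound over a net of queries costs them a factor $\sqrt{\log(1/\eps)}$.
Karnin and Liberty \cite{KL} avoided this factor when the data and the queries lie in a fixed ball.
They apply Banaszczyk's Theorem to all tensor powers of the points at once and then expand the kernel in a Taylor series.

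Tai \cite{Tai} removed the factor on all of $\R^d$ for constant $d$.
His proof cuts space into cubes and runs the Gram--Schmidt walk in each.
It controls the signed sum by an induction over $O(\log^* n)$ grids of queries, started with the Markov brothers' inequality.
Each coloring is tested and, if necessary, resampled.
The colorings are then balanced, combined and used for halving.

Bozzai and Rothvoss \cite{BR} later analyzed the Gram--Schmidt walk by Dudley's chaining inequality.
Their method covers more kernels, but for the Gaussian and Laplace kernels in constant dimension their bound is $O(\frac1\eps\sqrt{\log\log(1/\eps)})$.
Cohen \cite{Coh} recently applied Tai's theorem to softmax attention, and supplied a parity correction to its balancing step.
We know of no earlier proof of the theorem that avoids Banaszczyk's Theorem and its algorithmic versions.

\subsection{Related works}

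Both of our ingredients are classical.
The first is to describe the points in each cube of a grid by their moments about its center.
This is the expansion behind the Fast Gauss Transform of Greengard and Strain \cite{GS}.
Matching local moments is also a known way to approximate Gaussian mixtures when the weights may be chosen freely \cite{MWY}.
For coresets, the idea of balancing moments of all orders comes from \cite{KL}, and the idea of adding up the contributions of the cubes using Gaussian decay comes from \cite{Tai}.

The second is the rounding argument of Beck and Fiala \cite{BF}; see also \cite{Mat}.
Lemma \ref{lem:round} below is their argument, with one extra equation to fix the size of the subset.
Cohen \cite[Section 2]{Coh} uses the same argument to build an attention coreset for a single fixed query.

\subsection{Our result}

Our contribution is the observation that these two ingredients fit together.
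The local moments of a point are bounded in $\ell_1$, and so are the Taylor coefficients of a Gaussian, taken over all cubes together.
Banaszczyk's Theorem is designed for vectors that are only bounded in $\ell_2$.
For vectors bounded in $\ell_1$, counting equations is enough.

\begin{theorem}[Tai \cite{Tai}, in deterministic form]\label{thm:main}
Fix $d$.
There is a deterministic algorithm that, given a set $P\subset\R^d$ of $n$ points and $\eps\in(0,1]$, uses $O(n^4)$ operations and returns $Q\subset P$ with
\[
\abs{Q}\le\frac{2\cdot200^d}{\eps}+1
\qquad\text{and}\qquad
\sup_{x\in\R^d}\abs{\Gb_P(x)-\Gb_Q(x)}<\eps .
\]
\end{theorem}

Tai asked about the Laplace kernel, and Cohen \cite[Remark 5.6]{Coh} lists this case as open.
Our proof extends to it.
The extension plays no part in the proof of Theorem \ref{thm:main}.

\begin{theorem}\label{thm:laplace}
Fix $d$ and write $\Lb_P(x)=\frac1{\abs{P}}\sum_{p\in P}e^{-\norm{x-p}}$.
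Given $P$ and $\eps$ as above, a subset $Q\subset P$ of size $O(1/\eps)$ with $\sup_{x\in\R^d}\abs{\Lb_P(x)-\Lb_Q(x)}<\eps$ can be found deterministically in $O(n^4)$ operations.
\end{theorem}

\section{Preliminaries}

An \emph{operation} is an arithmetic operation, a comparison or a floor of real numbers.
The remark in Section \ref{sec:full} treats bit complexity.

Let $\N=\{0,1,2,\dots\}$.
For $\alpha\in\N^d$ and $u\in\R^d$ we write $\abs{\alpha}=\sum_j\alpha_j$ and $u^\alpha=\prod_ju_j^{\alpha_j}$, with $0^0=1$.
Vectors may have countably many coordinates, and we use $\abs{\inner{a}{b}}\le\norm{a}_1\norm{b}_\infty$.
Finally, for $s\in\R$ and $\gamma>0$,
\begin{equation}\label{eq:theta}
\sum_{k\in\Z}e^{-\gamma(s-k)^2}\le2+\int_{\R}e^{-\gamma r^2}\,dr=2+\sqrt{\pi/\gamma}.
\end{equation}
Indeed, the terms $k=\lfloor s\rfloor$ and $k=\lfloor s\rfloor+1$ are at most $1$ each, and by monotonicity the others add up to at most the integral.

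\section{Proof overview}

Take $d=1$; higher dimensions only require products over the coordinates.

\subparagraph{From queries to moments}
Write a data point as $p=g+u$, with $g$ an integer and $\abs{u}\le\frac12$.
Represent it by the vector that has the entries $1,u,u^2,\dots$ in a block reserved for $g$, and zeros elsewhere.
This vector has $\ell_1$-norm at most $2$.
For any query $x$, the value $e^{-(x-p)^2}$ is a power series in $u$, and hence a linear function of this vector.
The absolute values of its coefficients, over all blocks, add up to a constant.
So it suffices to approximate each coordinate of the average vector, and the queries drop out of the problem.

\subparagraph{Choosing the subset}
Giving every point the weight $m/n$ produces a fractional subset of size $m$ with no error.
We push the weights to $0$ or $1$.
While the undecided points carry much mass in a coordinate, we preserve that coordinate exactly.
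By the $\ell_1$ bound there are few such coordinates, so there is always a direction in which to move.
Once the undecided points carry little mass in a coordinate, they can no longer change it by much.
The final error is $O(1)$ in every coordinate of the sum, and so $O(1/m)$ in the average.

\section{Proofs}

Let $I=\Z^d\times\N^d$.
For $p\in\R^d$, let $g(p)$ be the point of $\Z^d$ with $p-g(p)\in[-\frac12,\frac12)^d$.
Define the \emph{moment vector} $v(p)\in\R^I$ by
\[
v_{g,\alpha}(p)=\begin{cases}(p-g)^\alpha&\text{if }g=g(p),\\0&\text{otherwise.}\end{cases}
\]
Then
\begin{equation}\label{eq:v}
\abs{v_{g,\alpha}(p)}\le2^{-\abs{\alpha}}
\qquad\text{and}\qquad
\norm{v(p)}_1\le\sum_{\alpha\in\N^d}2^{-\abs{\alpha}}=2^d .
\end{equation}

\subsection{Useful lemmas}\label{sec:useful}

We need two lemmas, both proved in Appendix \ref{app:useful}.
The first expresses every Gaussian as a bounded linear function of the moment vector.

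\begin{lemma}\label{lem:expand}
For every $x\in\R^d$ there is $a(x)\in\R^I$ with $\norm{a(x)}_1\le100^d$ such that
\[
e^{-\norm{x-p}^2}=\inner{a(x)}{v(p)}\qquad\text{for all }p\in\R^d .
\]
\end{lemma}

The second concerns Algorithm \ref{alg:round} and holds for arbitrary vectors.

\begin{algorithm}[ht]
\caption{Beck--Fiala rounding to a subset of size $m$}\label{alg:round}
\textbf{input}: vectors $v(p)$ for $p\in P$, a bound $t>0$ on their $\ell_1$-norms, an integer $1\le m\le n=\abs{P}$
\begin{algorithmic}[1]
\STATE set $w_p=m/n$ for all $p\in P$
\WHILE{$F=\{p\in P: 0<w_p<1\}$ is non-empty}
\STATE let $H=\{i:\sum_{p\in F}\abs{v_i(p)}>2t\}$
\STATE find $z\in\R^P\setminus\{0\}$ supported on $F$ with $\sum_pz_p=0$ and $\sum_pz_pv_i(p)=0$ for all $i\in H$\label{line:solve}
\STATE replace $w$ by $w+\lambda z$, where $\lambda$ is the largest number with $w+\lambda z\in[0,1]^P$\label{line:move}
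\ENDWHILE
\STATE \textbf{return} $Q=\{p\in P:w_p=1\}$
\end{algorithmic}
\end{algorithm}

\begin{lemma}[after Beck and Fiala \cite{BF}]\label{lem:round}
If $\norm{v(p)}_1\le t$ for all $p\in P$, then Algorithm \ref{alg:round} stops after at most $n$ iterations and returns a set $Q$ of exactly $m$ points with
\[
\Bigl\lVert\frac1n\sum_{p\in P}v(p)-\frac1m\sum_{q\in Q}v(q)\Bigr\rVert_\infty\le\frac{2t}{m}.
\]
\end{lemma}

\subsection{Full algorithm}\label{sec:full}

The whole construction is one call of Algorithm \ref{alg:round} on the moment vectors.

\begin{restated}[restated]
For fixed $d$, an $\eps$-coreset of $P$ with at most $2\cdot200^d/\eps+1$ points can be found deterministically in $O(n^4)$ operations.
\end{restated}

\begin{proof}
Let $m=\lfloor2\cdot200^d/\eps\rfloor+1$.
If $m\ge n$, return $P$.
Otherwise run Algorithm \ref{alg:round} on the moment vectors with $t=2^d$, as \eqref{eq:v} allows.
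By Lemmas \ref{lem:expand} and \ref{lem:round}, every $x\in\R^d$ satisfies
\[
\abs{\Gb_P(x)-\Gb_Q(x)}
=\Bigl\lvert\Bigl\langle a(x),\ \frac1n\sum_{p\in P}v(p)-\frac1m\sum_{q\in Q}v(q)\Bigr\rangle\Bigr\rvert
\le100^d\cdot\frac{2\cdot2^d}{m}<\eps .
\]
By \eqref{eq:v}, a coordinate $(g,\alpha)$ can lie in $H$ only if $n2^{-\abs{\alpha}}>2t$, which forces $\abs{\alpha}<\log_2n$.
So the algorithm needs only $O(\log^dn)$ non-zero entries of each $v(p)$.
Each of the at most $n$ iterations computes $H$ from these entries and solves a linear system with at most $n$ unknowns and fewer equations.
This takes $O(n^3)$ operations by Gaussian elimination.
\end{proof}

\subparagraph{Remark}
For rational input, the running time can also be made polynomial in the bit length.
Replace lines \ref{line:solve} and \ref{line:move} by a move to a vertex of the polytope of all $w'\in[0,1]^P$ that agree with $w$ outside $F$ and satisfy $\sum_pw'_p=m$ and $\sum_p(w'_p-\frac mn)v_i(p)=0$ for $i\in H$.
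This polytope contains $w$, because $H$ only shrinks.
Its description involves no fractional coordinate of $w$, so it has polynomial length and linear programming finds a vertex in polynomial time.
A vertex has at most $\abs{H}+1<\abs{F}$ fractional coordinates, and the rest of the proof of Lemma \ref{lem:round} is unchanged.

\subsection{The Laplace kernel}\label{sec:laplace}

The Laplace kernel is an average of Gaussians of different bandwidths.
By concatenating moment vectors at all scales, we can serve all bandwidths with one subset.

\begin{lemma}\label{lem:scales}
For fixed $d$ and any integer $1\le m\le n$, one can find in $O(n^4)$ operations a subset $Q\subset P$ of size $m$ such that, for all $h>0$ and $x\in\R^d$,
\[
\Bigl\lvert\frac1n\sum_{p\in P}e^{-\norm{x-p}^2/h^2}-\frac1m\sum_{q\in Q}e^{-\norm{x-q}^2/h^2}\Bigr\rvert
\le\frac{6\cdot500^d}{m}\Bigl(\sqrt h+\frac2{\sqrt h}\Bigr).
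\]
\end{lemma}

Theorem \ref{thm:laplace} follows by integrating over $h$.
Both proofs are in Appendix \ref{app:laplace}.

\section{Conclusion and discussion}

In constant dimension, an optimal Gaussian coreset is obtained by rounding uniform weights once while nearly preserving local moments.
Positive-definiteness, on which the arguments in \cite{PT20,Tai,BR} rely, is never used.
The algorithm does not even evaluate the kernel.

We have not optimized the constant, which is exponential in $d$, as is the constant in \cite{Tai}.
Already the bound $2^d$ in \eqref{eq:v} has this growth.
Our argument therefore does not address whether size $O(\sqrt d/\eps)$, which would match the lower bound in \cite{PT20}, is achievable when $d$ grows.

\appendix

\section{Omitted proofs}

\subsection{Proofs in Section \ref{sec:useful}}\label{app:useful}

\begin{proof}[Proof of Lemma \ref{lem:expand}]
For $g\in\Z^d$ put $y=x-g$.
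Define $a_{g,\alpha}(x)$ by multiplying out the exponential series in
\[
e^{-\norm{y-u}^2}=\prod_{j=1}^de^{-y_j^2}\,e^{2y_ju_j}\,e^{-u_j^2}=\sum_{\alpha\in\N^d}a_{g,\alpha}(x)\,u^\alpha .
\]
All these series converge absolutely for every $u\in\R^d$.
Taking $g=g(p)$ and $u=p-g$ gives $e^{-\norm{x-p}^2}=\inner{a(x)}{v(p)}$.

As power series in $u_j$, the factors $e^{2y_ju_j}$ and $e^{-u_j^2}$ have coefficients whose absolute values add up to $e^{2\abs{y_j}}$ and $e$, respectively.
By the triangle inequality and $2\abs{y_j}\le2+y_j^2/2$,
\begin{equation}\label{eq:cell}
\sum_{\alpha}\abs{a_{g,\alpha}(x)}\le\prod_{j=1}^de^{-y_j^2+2\abs{y_j}+1}\le\prod_{j=1}^de^{3-(x_j-g_j)^2/2}.
\end{equation}
Summing over $g\in\Z^d$ with \eqref{eq:theta} gives $\norm{a(x)}_1\le\bigl(e^3(2+\sqrt{2\pi})\bigr)^d\le100^d$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:round}]
Every iteration preserves $\sum_pw_p=m$.
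Since $m$ is an integer, a non-empty $F$ has at least two elements.
Since $\sum_i\sum_{p\in F}\abs{v_i(p)}\le t\abs{F}$, we have $\abs{H}<\abs{F}/2$.
So line \ref{line:solve} imposes
\[
\abs{H}+1<\abs{F}/2+1\le\abs{F}
\]
homogeneous equations on $\abs{F}$ unknowns, and $z$ exists.
Line \ref{line:move} brings at least one weight in $F$ to $0$ or $1$, and changes no weight outside $F$.
After at most $n$ iterations, $w$ is therefore the indicator vector of a set $Q$ of size $m$.

Fix a coordinate $i$.
Let $F'$ be the first value of $F$ with $\sum_{p\in F'}\abs{v_i(p)}\le2t$; it exists because $F$ ends up empty.
In all earlier iterations $i\in H$, so at this moment $\sum_pw_pv_i(p)$ still has its initial value $\frac mn\sum_pv_i(p)$.
From then on only the weights in $F'$ change, each by a net amount of at most $1$.
Hence
\[
\Bigl\lvert\frac mn\sum_{p\in P}v_i(p)-\sum_{q\in Q}v_i(q)\Bigr\rvert\le\sum_{p\in F'}\abs{v_i(p)}\le2t .
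\]
Dividing by $m$ finishes the proof.
\end{proof}

\subsection{Proofs in Section \ref{sec:laplace}}\label{app:laplace}

\begin{proof}[Proof of Lemma \ref{lem:scales}]
Run Algorithm \ref{alg:round} on the concatenated vectors $\bigl(2^{-\abs{k}}v(4^{-k}p)\bigr)_{k\in\Z}$, whose $\ell_1$-norms are at most $t=3\cdot2^d$.
A coordinate $(k,g,\alpha)$ can lie in $H$ only if $\abs{k}+\abs{\alpha}<\log_2n$.
So only $O(\log^{d+1}n)$ non-zero entries per point are needed, and the cost is again $O(n^4)$.
By Lemma \ref{lem:round}, for every $k\in\Z$,
\begin{equation}\label{eq:scale}
\Bigl\lVert\frac1n\sum_{p\in P}v(4^{-k}p)-\frac1m\sum_{q\in Q}v(4^{-k}q)\Bigr\rVert_\infty\le\frac{6\cdot2^d}{m}\,2^{\abs{k}} .
\end{equation}
Given $h$ and $x$, choose $k$ with $4^k\le h<4^{k+1}$, so that $2^{\abs{k}}\le\sqrt h+2/\sqrt h$.
Put $c=16^k/h^2\in(\frac1{16},1]$.
Repeat the proof of Lemma \ref{lem:expand} at the query $4^{-k}x$, with every exponent multiplied by $c$.
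It gives a vector $a$ with
\[
e^{-\norm{x-p}^2/h^2}=e^{-c\norm{4^{-k}x-4^{-k}p}^2}=\inner{a}{v(4^{-k}p)}\qquad\text{for all }p\in\R^d.
\]
The $j$th factor on the right of \eqref{eq:cell} becomes $e^{c(3-y_j^2/2)}\le e^{3-y_j^2/32}$, where $y=4^{-k}x-g$.
So \eqref{eq:theta} gives $\norm{a}_1\le\bigl(e^3(2+\sqrt{32\pi})\bigr)^d\le250^d$.
Taking the inner product of $a$ with the vector in \eqref{eq:scale} proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:laplace}]
The classical subordination formula \cite[Chapter I, Section 1]{SW} states that $e^{-r}=\pi^{-1/2}\int_0^\infty s^{-1/2}e^{-s}e^{-r^2/(4s)}\,ds$ for $r\ge0$.
With $s=h^2/4$ it reads
\[
e^{-r}=\frac1{\sqrt\pi}\int_0^\infty e^{-h^2/4}\,e^{-r^2/h^2}\,dh .
\]
So the set $Q$ of Lemma \ref{lem:scales} satisfies, for all $x\in\R^d$,
\[
\abs{\Lb_P(x)-\Lb_Q(x)}\le\frac{6\cdot500^d}{m\sqrt\pi}\int_0^\infty e^{-h^2/4}\Bigl(\sqrt h+\frac2{\sqrt h}\Bigr)\,dh\le\frac{C_d}{m}
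\]
for an integer $C_d$ depending only on $d$, because the integral converges.
Take $m=\lfloor C_d/\eps\rfloor+1$, or return $P$ if this exceeds $n$.
\end{proof}

\end{document}
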